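# Clustering with Error Control Beyond Convexity: Optimal Separation for Lipschitz Images of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering when each cluster is the image of a standard Gaussian vector, of arbitrary dimension, under an unknown $\sigma$-Lipschitz map into $\mathbb R^p$. Such clusters may be non-convex and may have equal means and covariances. Given $\sigma$ and a level $\alpha$, we construct a partition of the $n$ subjects which, with probability at least $1-\alpha$, splits no cluster and hence does not overestimate their number $K_0$. This holds in finite samples and without separation. If every cluster has at least $s\ge2$ members, the partition is exactly correct with probability at least $1-\alpha$ once the squared Wasserstein distances between clusters exceed a constant times
$$\sigma^2\Big\{\frac{p\log(2p)}{\log(2ps)}+\log\frac n\alpha\Big\}.$$
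For fixed $\alpha$, large $p$ and $s$, and $n\ge2K_0s$, this separation is optimal up to a constant. If also $\log s\le\sqrt p$, it is optimal for estimating $K_0$ alone. The method does not run in polynomial time. If pseudorandom generators of bounded input and output degree and linear stretch exist, no polynomial-time method succeeds with polynomially many observations, even when the squared separation is a small fixed multiple of $\sigma^2p$.

**Key words:** Cluster analysis; number of clusters; non-convex clusters; error control; minimax separation; Wasserstein distance.

**AMS subject classifications:** 62H30; 62G10; 62C20.

## 1 Introduction

Genes, climate stations and images are routinely grouped on the basis of many measured features. The members of one group need not scatter around a common centre. They may vary along a curved set with many degrees of freedom, and two groups may wind around each other. One would still like to report the groups together with a bound on the probability of error.

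Vogt and Schmid (2017) achieved this for spherical clusters. Their estimator of the number of clusters $K_0$ satisfies $\mathbb P(\widehat K_0>K_0)=\alpha+o(1)$, and their partition is correct with probability $1-\alpha+o(1)$. They assume that the squared distances between centres are at least $\delta_0p$, and that the number of subjects $n$ is polynomial in the number of features $p$. In their Section 6, they pose the problem of developing such a theory for general, possibly non-convex clusters.

Existing approaches to general clusters are mainly of two types. The *first type* uses density level sets or neighbourhood graphs (Chaudhuri and Dasgupta, 2010; Arias-Castro, 2011), and can supply confidence statements (Kim et al., 2016). Arbitrary shapes are allowed, but the sample has to cover each cluster. This takes a number of observations exponential in the dimension of the cluster.

The *second type* works in high dimension but restricts how clusters differ. Kothari, Steinhardt and Steurer (2018), Davis, Díaz and Wang (2021) and Liu and Li (2022) allow concentrated non-Gaussian clusters whose means are far apart. Finite-sample control of overestimation is also available for parametric mixtures (Nguyen, Fryer and McLachlan, 2021) and for conditionally independent features (Kwon and Mbakop, 2021).

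The main contribution of this paper is to solve the problem of Vogt and Schmid for clusters that are arbitrary $\sigma$-Lipschitz images of Gaussian vectors. For known $\sigma$, our estimator satisfies
$$\mathbb P(\widehat K_0>K_0)\le\alpha \tag{1.1}$$
in finite samples and without separation. Let $\Delta$ be the smallest Wasserstein distance between two clusters and $s\ge 2$ the smallest cluster size. The clusters are recovered exactly, with probability at least $1-\alpha$, if
$$\Delta^2\ge C\sigma^2\{\rho(s)+\log(n/\alpha)\},\qquad \rho(s)=1+\frac{p\log(2p)}{\log(2ps)}. \tag{1.2}$$
The number of clusters and their imbalance are unrestricted. For fixed $\alpha$, we prove a matching lower bound when $p$ and $s$ are large and $n\ge2K_0s$.

The regime of Vogt and Schmid thus turns out to be the critical one for these clusters. If $\Delta^2=\delta_0p$ with $\delta_0/\sigma^2$ small and $\log n=o(p)$, the necessary and sufficient cluster size is
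$$s=p^{\Theta(\sigma^2/\delta_0)}.$$
This is polynomial in $p$, although covering a cluster may take exponentially many points. There is a computational price: under a cryptographic assumption, polynomial-time methods fail for small $\delta_0$ at every polynomial sample size.

Our approach has three parts:

(i) Approximate all possible cluster distributions by a finite dictionary whose size does not depend on the latent dimension.

(ii) Reduce the dictionary, in one pass through the unlabelled data, to a short list that contains an approximation of every cluster.

(iii) Compare each pair of subjects by Lipschitz functions obtained from a list that was computed without them.

Several ingredients come from earlier work. Lipschitz images serve as data models in Seddik et al. (2020) and in Schreuder, Brunel and Dalalyan (2021), whose rate $n^{-1/N}$ deteriorates with the latent dimension $N$. Closest to (1.2) is the rate $\log p/\log n$ of Bizeul and Klartag (2025) for regression on a real-valued Lipschitz function of observed Gaussian covariates. Like them, we truncate Hermite expansions. Here, however, neither the latent variables nor the labels are observed, and $N$ is unbounded.

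Part (ii) combines pairwise comparisons (Devroye and Lugosi, 2001) with multiplicative updates (Littlestone, 1988), and is a form of list-decodable learning (Charikar, Steinhardt and Valiant, 2017). Comparisons by transport potentials also appear in the preprint arXiv:2612.27425. The use of local pseudorandom generators is due to Chen et al. (2022). We adapt it to obtain a bounded Lipschitz constant.

Sections 2 and 3 describe the model and the method. Section 4 states the results, Section 5 applies them to two further models, and Section 6 discusses extensions. All proofs are in the Supplement.

## 2 Model

We observe independent vectors $Y_1,\dots,Y_n\in\mathbb R^p$, where $n\ge3$ and $p\ge2$. The subjects are partitioned into non-random classes $G_1,\dots,G_{K_0}$, and
$$Y_i\sim P_k\quad\text{for }i\in G_k. \tag{2.1}$$
We write $n_k=\#G_k$ and let $s$ be a lower bound on these sizes. Our main model is
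$$Y_i=T_k(\xi_i)\quad\text{for }i\in G_k, \tag{2.2}$$
where $\xi_i$ is standard Gaussian in $\mathbb R^N$ and $T_k:\mathbb R^N\to\mathbb R^p$ is $\sigma$-Lipschitz for the Euclidean norms. The maps, $N$, $s$ and $K_0$ are unknown. Let $\mathcal P(\sigma)$ be the set of all distributions of the form (2.2), with $N$ arbitrary.

**Details on equation (2.2).** The choice $T_k(\xi)=m_k+\sigma\xi$ gives spherical Gaussian clusters. The model also covers strongly log-concave distributions (Caffarelli, 2000), their Lipschitz deformations, and curved signal sets observed with Gaussian noise. The maps need not be smooth or injective.

Subject-specific intercepts, as in Vogt and Schmid (2017), can be removed by subtracting from each $Y_i$ the average of its entries. This orthogonal projection preserves (2.2). Separation then refers to the projected distributions.

**Details on separation.** Write $Pf=\int f\,dP$. The Wasserstein distance is
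$$W(P,Q)=\sup_{f\ 1\text{-Lipschitz}}(Pf-Qf)=\inf\mathbb E\|X-X'\|,$$
where the infimum is over couplings of $P$ and $Q$. We set $\Delta=\min_{k\ne k'}W(P_k,P_{k'})$. Since $W$ is at least the distance between the means, the separation condition of Vogt and Schmid implies $\Delta^2\ge\delta_0p$.

**An example.** Let $p=2d$ and apply $h(x)=\cos x-e^{-1/2}$ coordinatewise to $\xi\in\mathbb R^d$. The laws of $(\xi,h(\xi))$ and $(\xi,-h(\xi))$ belong to $\mathcal P(\sqrt2)$. They live on two curved $d$-dimensional sheets and have the same mean and covariance. The function $f(x,y)=\|y-h(x)\|/\sqrt2$ shows that their squared distance is of order $p$.

## 3 Estimation Method

The method has one input, a radius $u>0$. In model (2.2), we take
$$u=\sigma\sqrt{2\log(6n^8/\alpha)}. \tag{3.1}$$

### 3.1 The general method

For finitely supported distributions $Q,Q'$, fix a 1-Lipschitz function $f_{QQ'}$ on $\mathbb R^p$ such that
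$$Qf_{QQ'}=-Q'f_{QQ'}=\tfrac12W(Q,Q'),\qquad f_{Q'Q}=-f_{QQ'}. \tag{3.2}$$
It is found by solving a finite linear program and extending the solution. Here and below, ties are broken by fixed measurable rules.

For each pair $i<j$, Section 3.3 constructs a *shortlist* $\mathcal L_{ij}$ of at most $2n^3$ finitely supported distributions. It uses only the observations other than $Y_i$ and $Y_j$. Define
$$\widehat\Delta_{ij}=\max_{Q,Q'\in\mathcal L_{ij}}\big|f_{QQ'}(Y_i)-f_{QQ'}(Y_j)\big|.$$
We reject the hypothesis that $i$ and $j$ belong to the same class if $\widehat\Delta_{ij}>2u$. Otherwise we join them by an edge. The estimated clusters $\widehat G_1,\dots,\widehat G_{\widehat K_0}$ are the connected components of this graph.

### 3.2 Construction of the dictionary

Let $r=64p^8$ and let $x$ be uniform on $\{-1,1\}^r$. For $1\le t\le p$, consider the polynomial maps $g:\{-1,1\}^r\to\mathbb R^p$ of degree less than $t$, with norm $\|g\|_2=(\mathbb E\|g(x)\|^2)^{1/2}$. Take a smallest $\sqrt{p/t}$-net of the ball $\|g\|_2\le4\sqrt p$. Let $\mathcal N_t$ consist of the laws of $g(x)$ for $g$ in this net.

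**Lemma 3.1.** *We have $\log\#\mathcal N_t\le3p(2p)^{8(t-1)}$. Every $P\in\mathcal P(1)$ whose mean has norm at most $2\sqrt p$ is within $W$-distance $17\sqrt{p/t}$ of an element of $\mathcal N_t$.*

The *dictionary* contains each element of each $\mathcal N_t$, dilated by each factor $2^au$ with $a\in\{-p,\dots,p\}$. An entry coming from $\mathcal N_t$ has initial weight
$$\pi_t=\{p(2p+1)\#\mathcal N_t\}^{-1}.$$
These weights sum to one. Repeated distributions count as separate entries.

### 3.3 Construction of the shortlists

Fix $i<j$. We maintain a pool of weighted candidate distributions and a shortlist, both initially empty. There is one round for each $l\notin\{i,j\}$, in increasing order. Let $w$ denote the weights at the start of the round, normalized to sum to one. Steps 1 and 2 are skipped when the pool is empty.

**Step 1.** For each candidate $Q$, let $R(Q)$ be the smallest radius for which the closed $W$-ball around $Q$ in the pool has $w$-mass at least $1/(2n^2)$. Go through the candidates in increasing order of $R(Q)$. Select a candidate if its ball is disjoint from the balls already selected in this round. Add the selected candidates to the shortlist.

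**Step 2.** Call $Q$ a *winner* if
$$w\{Q':f_{QQ'}(Y_l)\le0\}\le n^{-2}.$$
Multiply the unnormalized weight of every winner by $n$.

**Step 3.** Add to the pool a copy of the dictionary, translated by $Y_l$ and carrying its initial weights. Add the point mass $\delta_{Y_l}$ to the shortlist.

Step 1 selects at most $2n^2$ candidates. The final shortlist $\mathcal L_{ij}$ therefore has at most $(n-2)(2n^2+1)\le2n^3$ elements.

The idea is as follows. A candidate close to $P_k$ wins in the rounds of class $k$ unless its neighbourhood is already heavy. It loses no weight in other rounds, and the total weight grows slowly. Its neighbourhood must therefore become heavy, however rare the class is.

## 4 Theoretical Properties

### 4.1 Assumptions

**(C1)** Model (2.1) holds, each $P_k$ has a finite mean, and every 1-Lipschitz $f$ satisfies
$$P_k(f-P_kf>u)\le\alpha/(6n^8).$$

**(C2)** Model (2.1) holds with $P_k\in\mathcal P(\sigma)$ for all $k$, and $u$ is given by (3.1).

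**(C3)** There are a constant $D$ and maps $g_\ell:\{-1,1\}^\ell\to\{-1,1\}^{2\ell}$ with the following properties. Each output depends on at most $D$ inputs, and each input enters at most $D$ outputs. Every family of polynomial-size circuits distinguishes the image of a uniform string from a uniform string with advantage $\ell^{-\omega(1)}$.

Condition (C1) says that a class cannot be cut into two substantial parts that are far apart. It follows from (C2) by Gaussian concentration. Some such restriction is needed, since otherwise any mixture could count as one class. Condition (C3) is an unproved hardness assumption, used only in Theorem 4.4. The generator of Goldreich (2011) on a sparse expander is the usual candidate.

### 4.2 Main results

The first result gives error control.

**Theorem 4.1.** *Under (C1), with probability at least $1-\alpha$, we have $\widehat\Delta_{ij}\le2u$ for all $i,j$ in the same class. On this event, every class lies within one estimated cluster. In particular, $\mathbb P(\widehat K_0>K_0)\le\alpha$.*

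The next theorem is the central result. It allows the classes to satisfy (2.2) only approximately, with different unknown Lipschitz constants.

**Theorem 4.2.** *There is a universal constant $C$ with the following properties.*

*(a) Assume (C1). Suppose that each $P_k$ is within $W$-distance $b_k$ of an element of $\mathcal P(\lambda_k)$, where $0\le\lambda_k\le2^pu$. Put $\eta_k=b_k+\lambda_k\sqrt{\rho(n_k)}$. With probability at least $1-\alpha$, the event of Theorem 4.1 occurs and $\widehat\Delta_{ij}>2u$ for all $i\in G_k$, $j\in G_{k'}$ such that $n_k,n_{k'}\ge2$ and*
$$W(P_k,P_{k'})\ge C(\eta_k+\eta_{k'}+u).$$

*(b) Assume (C2), $s\ge2$ and $\Delta^2\ge C\sigma^2\{\rho(s)+\log(n/\alpha)\}$. Then*
$$\mathbb P\big(\{\widehat G_k:1\le k\le\widehat K_0\}=\{G_k:1\le k\le K_0\}\big)\ge1-\alpha.$$

Taking $\alpha=1/n$ gives consistency at the same order of separation. This order cannot be improved. Below, a *configuration* is a partition together with its class distributions.

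**Theorem 4.3.** *There is a universal $c>0$, and for each $\epsilon>0$ a number $p_0$, such that the following holds for $p,s\ge p_0$, $K\ge2$ and $n\ge2Ks$. Let $\mathcal M$ consist of the configurations with $K$ classes of size at least $s$, distributions in $\mathcal P(\sigma)$, and*
$$\Delta^2\ge c\sigma^2\{\rho(s)+\log n\}.$$

*(a) Every estimator of the partition is correct with probability at most $\epsilon$ under some configuration in $\mathcal M$.*

*(b) Suppose also that $\log s\le\sqrt p$. Let $\widetilde K$ satisfy $\mathbb P(\widetilde K>K_0)\le\alpha$ whenever the class distributions are Gaussian elements of $\mathcal P(\sigma)$. Then $\mathbb P(\widetilde K\ge K)\le\alpha+\epsilon$ under some configuration in $\mathcal M$.*

For $s=p^\gamma$ with fixed $\gamma$, we have $\rho(s)\sim p/(1+\gamma)$. This gives the exponent announced in the introduction. Moreover, $\rho(s)+\log n$ is always at least of order $\sqrt{p\log p}$. In the setting of Theorem 4.3, no sample size therefore permits exact recovery with a squared separation of smaller order than $\sigma^2\sqrt{p\log p}$.

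The last result concerns computation. An algorithm receives the data rounded to polynomially many digits.

**Theorem 4.4.** *(a) Under (C2), join $i$ and $j$ when $\|Y_i-Y_j\|\le2\sigma\sqrt p+2u$. If $\Delta>6\sigma\sqrt p+4u$, this recovers the partition with probability at least $1-\alpha$.*

*(b) Under (C3), there is a $\delta>0$ with the following property. Let $s=s(p)$ be polynomially bounded and $n=2s$. No polynomial-time estimator satisfies $\mathbb P(\widetilde K=K_0)\ge2/3$ for all large even $p$ and all configurations with $K_0\le2$, $n_k\ge s$, $P_k\in\mathcal P(1)$ and, if $K_0=2$, $\Delta^2\ge\delta p$.*

For polynomial $n$ and $s=p^\gamma$, the statistical threshold for $\Delta^2$ is thus of order $\sigma^2p/(1+\gamma)$. Under (C3), the polynomial-time threshold stays of order $\sigma^2p$ however large $\gamma$ is.

## 5 Applications

Theorem 4.2(a) also covers models that need not have the form (2.2). Fix $L\ge1$.

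**Non-convex signals with non-Gaussian noise.** For $i\in G_k$, let
$$Y_i=M_k(\xi_i)+\varepsilon_i, \tag{5.1}$$
where $M_k$ is $L$-Lipschitz. The entries of $\varepsilon_i$ are i.i.d. and independent of $\xi_i$. Their law $F$ is fixed and unknown, may be discrete, and has moments of all orders. This replaces the cluster centres of Vogt and Schmid by curved signal sets, at the price of a stronger moment condition.

**Smooth log-Sobolev clusters.** Let $P_k$ have density $e^{-V_k}$ with $V_k\in C^2$. Suppose that $\|\nabla^2V_k\|_{\rm op}\le L$ and that, for all smooth densities $dQ/dP_k$,
$$\mathrm{KL}(Q\|P_k)\le\frac L2\int\Big\|\nabla\log\frac{dQ}{dP_k}\Big\|^2dQ. \tag{5.2}$$
Convexity of $V_k$ is not required.

**Corollary 5.1.** *In either model, let $p\to\infty$, let $n$ be polynomially bounded in $p$, and take $u=p^{2/5}$. For all large $p$, no class is split with probability at least $1-1/n$. For each $\delta_0>0$, there is a $\gamma$, depending only on $\delta_0$, $L$ and (in the first model) $F$, with the following property. If $s\ge p^\gamma$ and $\Delta^2\ge\delta_0p$, then for all large $p$ the partition is recovered exactly with probability at least $1-1/n$.*

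Here the method uses none of $L$, $F$ and $\delta_0$. As before, $\Delta$ refers to the distributions of the observations.

## 6 Extensions

**Outliers.** The proofs of the statements about $\widehat\Delta_{ij}$ use only the distributions of the classes of $i$ and $j$. These pairwise statements remain valid if any number of the other $n-2$ subjects are outliers with arbitrary independent distributions.

**Faster comparison functions.** Theorem 4.1 holds for any collection of at most $2n^6$ functions that are 1-Lipschitz and computed without $Y_i,Y_j$. A fast learning algorithm can therefore replace Sections 3.2 and 3.3 without loss of error control. Under (C3), it cannot retain the full power guarantee.

**Limitations.** The error control is conservative, whereas that of Vogt and Schmid is asymptotically exact. We have not determined sharp constants, or the optimal separation for estimating $K_0$ alone when $\log s>\sqrt p$. We make no optimality claim for the exponent in Corollary 5.1.

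# Supplement

Throughout, $C$ denotes a universal constant whose value may change.

## Auxiliary results

We use the following classical facts, in which $\xi$ is standard Gaussian in $\mathbb R^N$. For (R1)–(R3), see Bakry, Gentil and Ledoux (2014).

**(R1)** If $\phi$ is $\lambda$-Lipschitz, then $\mathbb P(\phi(\xi)-\mathbb E\phi(\xi)>z)\le e^{-z^2/(2\lambda^2)}$.

**(R2)** Let $T:\mathbb R^N\to\mathbb R^p$ be 1-Lipschitz, and let $T_{<t}$ be its orthogonal projection onto polynomials of degree less than $t$. Then
$$\mathbb E\|T(\xi)-T_{<t}(\xi)\|^2\le t^{-1}\mathbb E\|\nabla T(\xi)\|_F^2\le p/t.$$
The last step holds because the Jacobian has rank at most $p$ and operator norm at most one. In particular, $\mathbb E\|T(\xi)-\mathbb ET(\xi)\|^2\le p$.

**(R3)** (Hypercontractivity.) Let $\xi,\xi'$ be jointly Gaussian and standard, with cross-covariance $\theta I$. If $\mathbb P(\xi\in B)=a$, then $\mathbb P(\xi\in B,\xi'\in B)\le a^{2/(1+|\theta|)}$.

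**(R4)** (Kirszbraun.) A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**(R5)** (Caffarelli, 2000.) A standard Gaussian conditioned on a convex set of positive probability has a law in $\mathcal P(1)$.

**(R6)** A subset of a ball of radius $R$ in dimension $m$ has a $\delta$-net of size at most $(1+2R/\delta)^m$, which may be required to contain a given point of the subset.

## Proof of Lemma 3.1

Let $P$ be the law of $T(\xi)$ with $T$ 1-Lipschitz. Assume first that $P$ is centred. We replace the latent space by a random image of the cube, using a soft covering argument in the spirit of Wyner (1975).

Let $Z$ be an $N\times r$ standard Gaussian matrix, and put $\xi_x=Zx/\sqrt r$ for $x\in\{-1,1\}^r$. Each $\xi_x$ is standard Gaussian. Let $P_Z$ be the conditional law of $T(\xi_x)$ given $Z$, with $x$ uniform. We claim that
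$$\mathbb E\,W(P,P_Z)\le7. \tag{S.1}$$

Take a 1-net of the ball of radius $p$ that contains $0$ and has at most $(3p)^p\le e^{p^2}$ points. Let $\kappa(y)$ be a nearest net point if $\|y\|\le p$, and $0$ otherwise. Then $\|y-\kappa(y)\|\le1+\|y\|^2/p$. By (R2), applying $\kappa$ moves $P$ by at most $2$ in $W$, and moves $P_Z$ by at most $2$ in expectation. With $a_z=P(\kappa=z)$ and $A_z=P_Z(\kappa=z)$, we obtain
$$\mathbb E\,W(P,P_Z)\le4+p\sum_z\mathbb E|A_z-a_z|.$$
Since $\mathbb EA_z=a_z$, the points with $a_z<e^{-2p^2}$ contribute at most $2e^{-p^2}\le2/p$ to the sum.

For the other points, let $\theta=\langle x,x'\rangle/r$ with $x,x'$ independent and uniform. By (R3),
$$\mathbb EA_z^2\le\mathbb E\,a_z^{2/(1+|\theta|)}\le a_z^2\,\mathbb Ee^{4p^2|\theta|}.$$
We have $\mathbb E\theta^2=1/r$ and $\mathbb Ee^{8p^2|\theta|}\le2e^{32p^4/r}\le4$. The inequality $e^y-1\le ye^y$ and Cauchy–Schwarz give
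$$\mathbb Ee^{4p^2|\theta|}-1\le8p^2/\sqrt r=p^{-2}.$$
Hence $\mathbb E|A_z-a_z|\le a_z/p$. The whole sum is at most $3/p$, which proves (S.1).

The map $g_Z(x)=T_{<t}(\xi_x)$ has degree less than $t$. Let $Q_Z$ be its law given $Z$. By (R2), (S.1) and $t\le p$,
$$\mathbb E\,W(P,Q_Z)\le8\sqrt{p/t},\qquad\mathbb E\|g_Z\|_2\le\sqrt p.$$
Divide each quantity by its bound and add. The sum has mean at most two, so some $Z$ satisfies both $W(P,Q_Z)\le16\sqrt{p/t}$ and $\|g_Z\|_2\le2\sqrt p$.

For non-centred $P$, add its mean to $g_Z$. The result has norm at most $4\sqrt p$. Passing to the nearest element of the net costs at most $\sqrt{p/t}$ in $W$, which proves the approximation claim.

Finally, the space of polynomial maps has dimension at most $p(r+1)^{t-1}$. By (R6),
$$\log\#\mathcal N_t\le p(r+1)^{t-1}\log(1+8\sqrt t)\le3p\{3(r+1)\}^{t-1}\le3p(2p)^{8(t-1)}.\qquad\square$$

## Proof of Theorem 4.1

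Put $\beta=\alpha/(6n^8)$ and let $k(i)$ be the class of $i$. Let $E_1$ be the event that
$$|f_{QQ'}(Y_l)-P_{k(l)}f_{QQ'}|\le u$$
for all $i<j$, all $l\in\{i,j\}$ and all $Q,Q'\in\mathcal L_{ij}$.

Each shortlist is independent of $(Y_i,Y_j)$ and yields at most $2n^6$ non-zero functions up to sign. There are at most $n^2/2$ pairs, two subjects per pair and two signs. By (C1),
$$\mathbb P(E_1^c)\le4n^8\beta\le\alpha.$$
On $E_1$, subjects in the same class satisfy $\widehat\Delta_{ij}\le2u$. $\square$

## Proof of Theorem 4.2

We need two deterministic properties of the algorithm. Their proof follows that of the theorem.

**Lemma S.1.** *(i) A candidate of initial weight $\pi$ wins at most $3+\log(1/\pi)$ times. (ii) In each round, every candidate $Q$ is within distance $2R(Q)$ of a candidate selected in Step 1.*

**Notation.** Let $\bar\lambda_k$ be the smallest dilation factor in the dictionary that is at least $\lambda_k$. Then $\bar\lambda_k\le2\lambda_k+2^{-p}u$. As $\rho(n_k)\le p+1$,
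$$\bar\lambda_k\sqrt{\rho(n_k)}\le2\eta_k+u. \tag{S.2}$$
Choose $P_k'\in\mathcal P(\bar\lambda_k)$ with $W(P_k,P_k')\le b_k$. Define
$$t_k=\min\Big\{p,\Big\lfloor\frac{\log n_k}{8\log(2p)}\Big\rfloor\Big\}.$$
The definition of $\rho$ gives
$$p\le9\rho(n_k)\ \text{ if }t_k=0,\qquad p/t_k\le17\rho(n_k)\ \text{ if }t_k\ge1. \tag{S.3}$$

**A good candidate enters the pool.** The function $y\mapsto W(\delta_y,P_k)$ is 1-Lipschitz. Its $P_k$-mean is the expected distance between two independent draws from $P_k$, which is at most $2\bar\lambda_k\sqrt p+2b_k$ by (R2). Hence, on an event $E_2$ with $\mathbb P(E_2^c)\le n\beta$,
$$W(\delta_{Y_l},P_k)\le2\bar\lambda_k\sqrt p+2b_k+u\quad\text{for all }k\text{ and }l\in G_k. \tag{S.4}$$

Fix a pair $i<j$ and a class with $t_k\ge1$. Let $l_0$ be the first element of $G_k\setminus\{i,j\}$. Consider the candidates added in round $l_0$ that come from $\mathcal N_{t_k}$ with dilation $\bar\lambda_k$. Let $Q^*$ be the closest of them to $P_k$, and put $d^*=W(Q^*,P_k)$. Both depend on the data only through $Y_{l_0}$.

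By (S.4), the mean of $P_k'$ is within $2\bar\lambda_k\sqrt p+3b_k+u$ of $Y_{l_0}$. A translation by at most $3b_k+u$ brings it within $2\bar\lambda_k\sqrt p$ of $Y_{l_0}$. Lemma 3.1 therefore shows that, on $E_2$,
$$d^*\le17\bar\lambda_k\sqrt{p/t_k}+4b_k+u. \tag{S.5}$$

**The good candidate beats distant ones.** Consider a later round $l\in G_k$ and condition on the earlier rounds. Call a candidate $Q$ *distant* if $W(Q^*,Q)>2(d^*+u)$. For such a candidate, (3.2) gives
$$P_kf_{Q^*Q}\ge\tfrac12W(Q^*,Q)-d^*>u.$$
By (C1), the event $f_{Q^*Q}(Y_l)\le0$ has conditional probability at most $\beta$. By Markov's inequality,
$$w\{Q\text{ distant}:f_{Q^*Q}(Y_l)\le0\}\le1/(2n^2) \tag{S.6}$$
except with probability $2n^2\beta$.

Let $E_3$ be the event that (S.6) holds for all pairs $i<j$ and all such rounds. Each round belongs to only one class, so $\mathbb P(E_3^c)\le n^5\beta$. The event $E_1\cap E_2\cap E_3$ thus has probability at least $1-6n^8\beta=1-\alpha$. We work on it from now on.

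**The shortlist approximates each class.** Let $i,j$ belong to different classes. We claim that every class with $n_k\ge2$ has some $Q_k\in\mathcal L_{ij}$ with
$$W(Q_k,P_k)\le C(\eta_k+u). \tag{S.7}$$
The class has a member outside $\{i,j\}$. If $t_k=0$, the point mass at that observation satisfies (S.7), by (S.2)–(S.4).

If $t_k\ge1$, at least $n_k-2$ rounds of class $k$ follow $l_0$. Suppose that $R(Q^*)>2(d^*+u)$ in all of them. The candidates that are not distant then have $w$-mass less than $1/(2n^2)$. By (S.6), $Q^*$ wins in each of these rounds. Lemmas S.1(i) and 3.1 yield
$$n_k\le5+\log\{p(2p+1)\}+3p(2p)^{8(t_k-1)}<(2p)^{8t_k},$$
contrary to the definition of $t_k$.

Hence $R(Q^*)\le2(d^*+u)$ in some round. By Lemma S.1(ii), the shortlist has an element within $5d^*+4u$ of $P_k$. Now (S.7) follows from (S.2), (S.3) and (S.5).

**Conclusion.** Let $i\in G_k$ and $j\in G_{k'}$, and put $f=f_{Q_kQ_{k'}}$. By (3.2), the triangle inequality and the definition of $E_1$,
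$$\widehat\Delta_{ij}\ge P_kf-P_{k'}f-2u\ge W(P_k,P_{k'})-2W(Q_k,P_k)-2W(Q_{k'},P_{k'})-2u.$$
Together with (S.7), this proves (a). For (b), take $b_k=0$ and $\lambda_k=\sigma\le u$, and use that $\rho$ is decreasing. Two subjects are then joined exactly when they belong to the same class. $\square$

**Proof of Lemma S.1.** Let $\mathcal V$ be the set of winners in round $l$. For any two candidates, equal or not, at least one of $f_{QQ'}(Y_l)$ and $f_{Q'Q}(Y_l)$ is non-positive. Hence
$$w(\mathcal V)^2\le2\sum_{Q\in\mathcal V}w(Q)\,w\{Q':f_{QQ'}(Y_l)\le0\}\le2n^{-2}w(\mathcal V).$$
So $w(\mathcal V)\le2n^{-2}$, and Step 2 multiplies the total weight by at most $1+2/n$. Step 3 adds one. The total weight therefore never exceeds $e^2n$.

After $J$ wins, a candidate has weight $\pi n^J\le e^2n$. Since $\log n\ge1$, this gives (i). For (ii), the ball of a candidate $Q$ that is not selected meets the ball of a selected $Q'$ with $R(Q')\le R(Q)$. $\square$

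## Proof of Theorem 4.3

By scaling, let $\sigma=1$. The main step is the following lemma, which is proved after the theorem.

**Lemma S.2.** *There is a universal $c_1>0$ with the following property. Let $\epsilon>0$, let $p$ be sufficiently large in terms of $\epsilon$, and let $\log s\le p^{2/3}$. There is a centred Gaussian $P_0\in\mathcal P(1)$ such that, for each measurable $\phi:(\mathbb R^p)^s\to[0,1]$, some $Q\in\mathcal P(1)$ with centred first coordinate satisfies*
$$W(Q,P_0)^2\ge c_1\rho(s),\qquad Q^{\otimes s}\phi\le P_0^{\otimes s}\phi+\epsilon.$$

Reserve $K-2$ classes of size $s$. Give them standard Gaussian laws translated far apart along the first axis. The remaining $n'\ge\max\{n/2,4s\}$ subjects will form two classes. In each construction below, the first coordinates of their means are bounded in terms of $n$. The reserved classes can therefore be placed in advance so that they do not affect the separation.

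**Part (a), when $\rho(s)\ge\log n$.** For large $p$, we have $\log s\le p^{2/3}$, since otherwise $\rho(s)\le1+p^{1/3}\log(2p)<\log n$.

First give all $n'$ subjects the law $P_0$. There are $\binom{n'}s\ge n'$ distinct partitions obtained by splitting off a set $A$ of size $s$. For some $A$, the estimator returns the corresponding partition with probability at most $1/n'$.

Let $\phi$ be the conditional probability of this output given $(Y_i)_{i\in A}$. Give the subjects in $A$ the law $Q$ from Lemma S.2, applied with $\epsilon/2$. The new configuration lies in $\mathcal M$ if $c\le c_1/2$. The estimator is correct with probability at most $1/n'+\epsilon/2\le\epsilon$.

**Part (a), when $\rho(s)<\log n$.** Take two Gaussians with identity covariance whose means are $\sqrt{\log n'}$ apart. Their squared distance is at least $\{\rho(s)+\log n\}/4$. Assign the $n'$ labels independently and uniformly.

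A correct partition determines these labels up to interchange. The success probability is thus at most twice that of the Bayes rule for the labels, that is, at most
$$2\,\Phi(\sqrt{\log n'}/2)^{n'}\longrightarrow0,$$
where $\Phi$ is the standard normal distribution function. Both classes have at least $n'/4\ge s$ members with probability at least $1-2e^{-n'/8}$. For large $s$, some such labelling therefore has success probability at most $\epsilon$.

**Part (b).** For large $p$, we have $\rho(s)\ge\sqrt p\ge\log s$. Hence
$$\rho(s)+\log n\le3\max\{\rho(s),\log(n/s)\}.$$
Suppose the maximum is $\rho(s)$. Giving all $n'$ subjects the law $P_0$ produces $K-1$ Gaussian classes, so that $\mathbb P(\widetilde K\ge K)\le\alpha$. Apply Lemma S.2 to the conditional probability of this event given $s$ of these subjects.

Otherwise, choose $z\ge0$ with $1-\Phi(z)=2s/n'$. Condition $N(0,I_p)$ on $y_1\le z$ and on $y_1>z$. Both laws lie in $\mathcal P(1)$ by (R5). Their means are at least $\max\{z,\sqrt{2/\pi}\}$ apart. Since $\log(n/s)\le C(1+z^2)$, they have the required separation.

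Assign each subject independently to the second class with probability $2s/n'$. The $n'$ observations are then i.i.d. standard Gaussian, so the average of $\mathbb P(\widetilde K\ge K)$ over labellings is at most $\alpha$. Both classes have at least $s$ members with probability at least $1-2e^{-s/4}$. Some such labelling satisfies
$$\mathbb P(\widetilde K\ge K)\le\alpha/(1-2e^{-s/4})\le\alpha+\epsilon.\qquad\square$$

**Proof of Lemma S.2.** Put $d=\lfloor p/2\rfloor$. We work in $\mathbb R^{2d}$ and append a zero coordinate if $p$ is odd. Let
$$t=\lceil12\log(2ps)/\log(2p)\rceil.$$
For large $p$, we have $t/d\le(2p)^{-1/6}$, and hence
$$(t/d)^{t/2}\le1/(2ps). \tag{S.8}$$
Let $B$ be a $d\times d^t$ standard Gaussian matrix. For unit vectors $v\in\mathbb R^d$, define $H(v)=Bv^{\otimes t}$.

*The map $H$ is Lipschitz on most of the sphere.* Set $L_0=6\sum_{j\ge0}(j+1)/\sqrt{j!}$. Call $v$ *regular* if $\|H(v)\|\le L_0\sqrt d$ and
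$$\|H(v')-H(v)\|\le L_0\sqrt{td}\,\|v'-v\|$$
for all unit $v'$ with $\|v'-v\|\le t^{-1/2}$. We show that each fixed $v$ is regular with probability at least $1-e^{-d}$.

Write $v'=bv+h$ with $h\perp v$. Expanding the tensor power gives
$$H(v')=\sum_{j=0}^tb^{t-j}\binom tj^{1/2}B_jh^{\otimes j}.$$
Each $B_j:(v^\perp)^{\otimes j}\to\mathbb R^d$ is standard Gaussian. Indeed, it is the normalized sum of the restrictions of $B$ to $\binom tj$ orthogonal subspaces, one for each placement of the factors $h$.

Let $N_j$ be the supremum of $\langle y,B_j(h_1\otimes\dots\otimes h_j)\rangle$ over unit vectors. It is at most twice the maximum over $1/(2j+2)$-nets of the $j+1$ spheres. By (R1) and (R6),
$$\mathbb P\big(N_j>6(j+1)\sqrt d\big)\le(4j+5)^{d(j+1)}e^{-9d(j+1)^2/2}\le e^{-5d(j+1)^2/2}.$$
These probabilities sum to at most $e^{-d}$. Suppose that none of the events occurs, and let $\delta=\|v'-v\|\le t^{-1/2}$. Then $b=1-\delta^2/2$, $\|h\|\le\delta$ and $1-b^t\le\sqrt t\,\delta$. Therefore
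$$\|H(v')-H(v)\|\le(1-b^t)N_0+\sum_{j=1}^t\frac{(\sqrt t\,\delta)^j}{\sqrt{j!}}N_j\le L_0\sqrt{td}\,\delta.$$
Also $\|H(v)\|=N_0\le L_0\sqrt d$, so $v$ is regular.

On the regular set, $H$ is $2L_0\sqrt{td}$-Lipschitz. For close pairs this holds by definition, and for other pairs it follows from the bound on $\|H\|$.

*Construction of the distributions.* Let
$$\Omega_B=\{x:\|x\|\ge\sqrt d/2\text{ and }x/\|x\|\text{ is regular}\},\qquad a=1/(4L_0\sqrt t).$$
The map $x\mapsto x/\|x\|$ is $2/\sqrt d$-Lipschitz on $\Omega_B$. Thus $x\mapsto aH(x/\|x\|)$ is 1-Lipschitz there. Extend it by (R4) to a map $\widetilde H$ on $\mathbb R^d$.

With independent standard Gaussian $\xi,\xi'\in\mathbb R^d$, let $P_0$, $Q_B$ and $Q_B^0$ be the laws, for fixed $B$, of
$$(\xi,a\xi')/\sqrt2,\qquad(\xi,\widetilde H(\xi))/\sqrt2,\qquad(\xi,aH(\xi/\|\xi\|))/\sqrt2.$$
The first two belong to $\mathcal P(1)$. The function
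$$f(x,y)=\big\|y-\widetilde H(\sqrt2x)/\sqrt2\big\|\big/\sqrt2$$
is 1-Lipschitz and vanishes $Q_B$-almost surely. By the symmetry of $\xi'$ and convexity of the norm,
$$W(Q_B,P_0)\ge\tfrac12\mathbb E\|a\xi'-\widetilde H(\xi)\|\ge\tfrac a2\mathbb E\|\xi'\|\ge\tfrac a4\sqrt d.$$
For large $p$, we have $\rho(s)\le Cd/t$. This gives $W(Q_B,P_0)^2\ge c_1\rho(s)$ for every $B$.

*The samples are nearly indistinguishable.* Condition on $\xi_1,\dots,\xi_s$ and put $v_i=\xi_i/\|\xi_i\|$. The $d$ coordinates of $(H(v_i))_{i\le s}$ are independent $N(0,\Gamma)$ vectors, where $\Gamma_{ii'}=\langle v_i,v_{i'}\rangle^t$.

If $\|\Gamma-I\|_F\le1/2$, their joint divergence from independent standard Gaussians is at most $d\|\Gamma-I\|_F^2/2$. By Pinsker's inequality, the total variation distance is at most $2\sqrt d\,\|\Gamma-I\|_F$. This bound is trivial in the remaining case. For $i\ne i'$,
$$\mathbb E\Gamma_{ii'}^2=\frac{1\cdot3\cdots(2t-1)}{d(d+2)\cdots(d+2t-2)}\le(t/d)^t.$$
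Using (S.8), we obtain
$$\mathbb E\,(Q_B^0)^{\otimes s}\phi\le P_0^{\otimes s}\phi+2s\sqrt d\,(t/d)^{t/2}\le P_0^{\otimes s}\phi+p^{-1/2}.$$

Finally, let $\zeta_B=\mathbb P(\xi\notin\Omega_B\mid B)$. The regularity bound and the lower tail of the chi-square distribution give $\mathbb E\zeta_B\le2e^{-d/4}$. For every $B$,
$$Q_B^{\otimes s}\phi\le(Q_B^0)^{\otimes s}\phi+s\zeta_B.$$
The right side is measurable in $B$, with mean at most $P_0^{\otimes s}\phi+p^{-1/2}+2se^{-d/4}$. For large $p$, some $B$ therefore has the required property. $\square$

## Proof of Theorem 4.4

**Part (a).** Let $m_k$ be the mean of $P_k$. By (R1) and (R2), with probability at least $1-\alpha$, every observation is within $\sigma\sqrt p+u$ of its class mean. Also $\|m_k-m_{k'}\|\ge\Delta-2\sigma\sqrt p$. Distances within classes are thus at most $2\sigma\sqrt p+2u$. Distances between classes are at least $\Delta-4\sigma\sqrt p-2u$, which is larger.

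**Part (b).** Let $p=2\ell$ and $g=g_\ell$. Write $S_a$ for the set of inputs of output $a$, and put $\tau=1/\{400(D+1)\}$. For independent standard Gaussian $\xi\in\mathbb R^\ell$ and $\xi'\in\mathbb R^p$, define
$$\omega_a=\min\big\{\tau,\ |\xi_a'|,\ \min_{j\in S_a}|\xi_j|\big\}.$$
Let $P_0$ and $P_1$ be the laws of the vectors with coordinates
$$\omega_a\operatorname{sign}(\xi_a')/\sqrt D\qquad\text{and}\qquad\omega_a\,g_a(\operatorname{sign}\xi)/\sqrt D.$$

Before division by $\sqrt D$, each coordinate is 1-Lipschitz in the variables $\xi_a'$ and $(\xi_j)_{j\in S_a}$. To see this, compare two arguments. If all relevant signs agree, use that $\omega_a$ is 1-Lipschitz. If a variable changes sign, the two values of $\omega_a$ sum to at most the change in that variable. Each variable enters at most $D$ coordinates, so $P_0,P_1\in\mathcal P(1)$.

Let $U$ be uniform on $\{-1,1\}^p$, and let $\mathcal R$ be the range of $g$. Since $\#\mathcal R\le2^{p/2}$, the sub-Gaussian maximal inequality gives
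$$\mathbb E\max_{y\in\mathcal R}\langle U,y\rangle\le p\sqrt{\log2}.$$
Hence $\mathbb E\operatorname{dist}(U,\mathcal R)^2\ge0.33p$. This distance never exceeds $2\sqrt p$, so its mean is at least $0.16\sqrt p$.

Moreover, $\mathbb P(\omega_a<\tau)\le(D+1)\tau=1/400$. Replacing every $\omega_a$ by $\tau$ thus moves either law by at most $0.05\tau\sqrt{p/D}$. It follows that
$$W(P_0,P_1)\ge0.06\,\tau\sqrt{p/D}.$$
We take $\delta=(0.06\tau)^2/D$.

Suppose an estimator as in the statement exists. We are given $s$ independent strings, which are either all uniform or all outputs of $g$. Multiply them coordinatewise by independent copies of $\omega/\sqrt D$, and append $s$ draws from $P_0$. Gaussian signs and magnitudes are independent. The data therefore have one class in the first case and two classes in the second.

The estimator distinguishes these cases with advantage at least $1/3$. Fixing the auxiliary randomness at a suitable value, and storing the rounded numbers, gives a polynomial-size circuit with at least this advantage. Replace the strings one at a time. Some replacement changes the acceptance probability by at least $1/(3s)$. Fixing the other strings now contradicts (C3). $\square$

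## Proof of Corollary 5.1

We check two properties in each model:

(i) For 1-Lipschitz $f$, the probability $P_k(f-P_kf>p^{2/5})$ decays faster than any power of $p$, uniformly in $f$ and $k$.

(ii) For each $\epsilon>0$, there is a $\lambda$, independent of $p$ and $k$, such that $P_k$ is within $\epsilon\sqrt p$ of an element of $\mathcal P(\lambda)$.

Property (i) gives (C1) with $\alpha=1/n$ for large $p$, so Theorem 4.1 applies. For $s\ge p^\gamma$, property (ii) gives $\eta_k\le\epsilon\sqrt p+\lambda\sqrt{1+2p/\gamma}$. Choose $\epsilon$ small in terms of $\delta_0$, then $\gamma$ large, and apply Theorem 4.2(a).

**Model (5.1).** For (i), by (R1) conditionally on the noise, it suffices to control a 1-Lipschitz function $\bar f$ of the noise vector. Clip its entries at $\pm p^{0.05}$. As all moments exist, the probability of any change and the expected size of the change decay faster than any power of $p$.

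For a product measure and a set $A$ of probability at least $1/2$, the bounded differences inequality shows that the Hamming distance to $A$ exceeds $z$ with probability at most $2e^{-z^2/(2p)}$. Take $z=p^{0.55}$, and let $A$ be either of the sets where $\bar f$ is at most, or at least, its median. After clipping, $\bar f$ is then within $2p^{0.325}$ of its median except with probability $4e^{-p^{0.1}/2}$. Its range has length at most $2p^{0.55}$, so its mean is within $2p^{0.325}+o(1)$ of the median. This proves (i).

For (ii), write each noise entry as $h(Z)$, with $Z$ standard normal and $h=F^{-1}\circ\Phi$. Lipschitz functions are dense in Gaussian $L^2$. Replace $h$ by a Lipschitz function at $L^2$-distance at most $\epsilon$. This moves $P_k$ by at most $\epsilon\sqrt p$, and the resulting Lipschitz constant does not depend on $p$.

**Model (5.2).** We use three standard consequences of (5.2); see Bakry, Gentil and Ledoux (2014). They are
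$$P_k(f-P_kf>z)\le e^{-z^2/(2L)},\qquad\operatorname{Cov}(P_k)\preceq LI,\qquad W(Q,P_k)^2\le2L\,\mathrm{KL}(Q\|P_k).$$
The first gives (i).

Integrability and the Hessian bound imply that $V_k$ has a minimizer $x^*$. The value $V_k(x^*)$ is at most the entropy of $P_k$, and hence at most $(p/2)\log(2\pi eL)$. By Taylor's theorem, $Q_0=N(x^*,I)$ satisfies $\mathrm{KL}(Q_0\|P_k)\le Lp$.

Start from $X_0\sim Q_0$ and iterate
$$X_{j+1}=X_j-h\nabla V_k(X_j)+\sqrt{2h}\,Z_j$$
with independent standard Gaussian $Z_j$. Vempala and Wibisono (2019) prove that, under our assumptions and for $0<h\le1/(4L^3)$, the law $Q_J$ of $X_J$ satisfies
$$\mathrm{KL}(Q_J\|P_k)\le e^{-hJ/L}\,\mathrm{KL}(Q_0\|P_k)+8hL^3p.$$
We can thus choose $h$ and $J$, depending only on $\epsilon$ and $L$, so that $W(Q_J,P_k)\le\epsilon\sqrt p$. The vector $X_J$ is a Lipschitz function of its Gaussian inputs, with a constant depending only on $h$, $J$ and $L$. This proves (ii). $\square$
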